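# The Computational Value of a Taxonomy in Large-scale Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many training examples a taxonomy saves. A learner receives a taxonomy $H$ on $K$ classes, possibly the flat one. Its error must approach the hinge risk of the best top-down linear classifier of norm $B$ on any taxonomy from which $H$ can be obtained by pruning. With unlimited time, $\tilde O(B^2+K)$ examples suffice for every $H$. For polynomial-time learners we obtain bounds in terms of $\Psi(H)=\sum_u k_u(k_u-1)$, where $k_u$ is the number of children of node $u$. We give a semidefinite program that needs $\tilde O(B^2+SB\sqrt{\Psi(H)})$ examples in any dimension, where $S\le B$ controls the scores of the reference classifier. Assuming that sparse LPN over prime fields is hard, we prove that the exponent is optimal for every $H$ when $S$ is a sufficiently large constant and $B^2\ge K^{1+\Omega(1)}$. With polynomially fewer examples, each polynomial-time learner has error close to $1/2$ on some distribution whose optimal hinge risk is close to $0$. In this regime, discarding the taxonomy raises the cost of efficient learning from about $B^2$ to about $B^2+KB$ examples.

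**Keywords:** Large-scale classification, Hierarchical classification, Pruning, Semidefinite programming, Computational-statistical gaps

## 1. Introduction

Web directories, encyclopedias and patent offices sort documents into thousands of categories, and they often arrange these categories in a tree. Whoever builds a classifier for such a system has three choices:

- *follow the taxonomy*, with one decision at each node;
- *prune it*, replacing some nodes by their children, and follow what remains;
- *discard it*, and either treat the problem as flat or build a new tree from the data.

Babbar et al. (2016) compared these choices through a generalization bound. For $m$ examples, weights of norm $B$ and a taxonomy $H$, its complexity term has order $B\,\Psi(H)/\sqrt m$, where

$$\Psi(H)=\sum_{u\text{ internal}}k_u(k_u-1)$$

and $k_u$ is the number of children of $u$. Their aim was to explain when a taxonomy helps and how much of it should be pruned. An upper bound for one family of classifiers cannot settle this, since a better flat method might always exist. We study the question for all learning algorithms at once.

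### 1.1 Prediction Accuracy

Statistically, a taxonomy is worth very little. It can be described with $O(K\log K)$ bits, whereas giving every class a unit margin on some input already requires $B^2=\Omega(K)$. A learner that tries all taxonomies therefore needs hardly more data than one that is told the right taxonomy. The quantity $\Psi$ plays no role (Proposition 1).

### 1.2 Computational Complexity of Training

Trying all taxonomies takes exponential time. We show that $\Psi$ returns when training must run in polynomial time. The table gives the number of examples needed for constant accuracy, up to factors $K^{o(1)}$. It assumes $B=K^b$ with $b>1/2$, and a sufficiently large constant bound $S$ on the scores in the sense of Definition 1. The lower bounds that exceed $B^2$ rest on the sparse LPN assumption.

| The learner is given | Unlimited time | Polynomial time |
|---|---|---|
| the right taxonomy | $B^2$ | $B^2$ |
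| a pruning $H$ of it | $B^2$ | $B^2+B\sqrt{\Psi(H)}$ |
| no taxonomy | $B^2$ | $B^2+KB$ |

## 2. Contributions and Related Work

### 2.1 Contributions

Our first result, Theorem 1, is an unconditional polynomial-time algorithm. It learns one hyperplane for each pair of siblings in $H$, together with a kernel that says which pairs share a decision. It competes with all refinements of $H$ from $\tilde O(B^2+SB\sqrt{\Psi(H)})$ examples. Since $S=B$ is always a valid choice, it also gives a guarantee with no condition on the scores.

Our second result, Theorem 2, is a conditional lower bound for each individual taxonomy $H$. It matches Theorem 1 in the regime of the table. It applies to every polynomial-time learner, including those that build their own hierarchy or output a nonlinear classifier. It holds even when the optimal hinge risk is an arbitrarily small constant.

### 2.2 Related Work

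The closest comparison of multiclass strategies is by Daniely et al. (2012). In dimension $d$, they show that flat linear classifiers essentially contain all binary trees of halfspaces, and that both classes have sample complexity $\tilde\Theta(dK)$. This gives an efficient flat method for separable data, at a cost that grows with $d$. A dimension-free alternative is to copy the weights of the unknown tree into an all-pairs machine, which can raise the squared norm to order $K^2B^2$. For a fixed model, norm-based bounds with logarithmic dependence on $K$ are known (Lei et al., 2019). We know of no earlier result that separates hierarchical learning from all efficient flat methods.

Methods that build or modify a taxonomy include those of Bengio et al. (2010) and Naik and Rangwala (2017). The guarantees of Choromanska and Langford (2015) and Jernite et al. (2017) assume a weak learner at each node. Learning a kernel between tasks is an established idea (Jacob et al., 2008; Jawanpuria et al., 2015). The new ingredient here is the constraint placed on that kernel and its analysis. Hazan et al. (2012) used factorizations of order matrices to compete with the best ranking.

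Our upper bound borrows from the refutation of random constraint satisfaction problems. Barak and Moitra (2016) connected refutation to Rademacher complexity, and we use the Cauchy–Schwarz step found there. The cell masses in Lemma 3 are weighted versions of the butterfly degrees of Abascal et al. (2021), and normalizing by degrees follows Hsieh et al. (2023). To handle a minimum of many margins we use partial concept classes (Alon et al., 2021), as Attias and Kontorovich (2024) did for maxima.

Deriving sample lower bounds for efficient learners from random constraint satisfaction is due to Daniely et al. (2013). Shifts modulo $q$ are a familiar device in the hardness of ordering problems (Austrin et al., 2015). Our reduction uses an extra level of the taxonomy to absorb the point at which the shift wraps around. This is what makes the hinge risk small.

Section 3 sets out the model and the statistical baseline. Sections 4 and 5 prove the upper and lower bounds. Section 6 draws the consequences for pruning, and Section 7 concludes.

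## 3. Flat versus Hierarchical Classification

### 3.1 Top-down classifiers and refinements

Examples $(x,y)$ are drawn i.i.d. from a distribution $\mathcal D$, with $x$ in the unit ball of $\mathbb R^d$ and $y$ in a set of $K\ge2$ classes. The error of a classifier $h$ is $\mathcal E(h)=\Pr(h(x)\ne y)$. We write $J=\lceil\log_2K\rceil$ and $\ell=\ln(2mK)$. The letter $C$ denotes absolute constants, and the $\sigma_i$ are independent uniform signs.

A *taxonomy* is a rooted tree whose leaves are the classes and whose internal nodes have at least two children. It has fewer than $2K$ nodes. A *top-down classifier* $(T,W)$ attaches a vector $w_v$ to each non-root node of a taxonomy $T$, and repeatedly moves to the child with the largest score $\langle w_v,x\rangle$. Its norm and margin are

$$\|W\|^2=\sum_v\|w_v\|^2,\qquad g_{T,W}(x,y)=\min_{v,v'}\ \langle w_v-w_{v'},x\rangle .$$

Here $v$ runs over the non-root nodes on the path to $y$, including $y$, and $v'$ runs over the siblings of $v$. The *hinge risk* $L(T,W)=\mathbb E(1-g_{T,W})_+$ is an upper bound on the error.

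The learner is given a taxonomy $H$. For an internal node $u$ of $H$, let $\mathfrak D(u)$ be its set of $k_u$ children. We say that $T$ *refines* $H$ if $H$ arises from $T$ by pruning. Equivalently, $T$ replaces each star of $H$ by a tree $T_u$ with root $u$ and leaves $\mathfrak D(u)$. Every taxonomy refines the flat one, for which $\Psi=K(K-1)$.

For a non-root node $v$ of $T_u$, let $A_v\subseteq\mathfrak D(u)$ be the leaves of $T_u$ below $v$, and let $P_v\subseteq\mathfrak D(u)$ be those below its parent. A node counts as lying below itself.

**Definition 1** *Let $1\le S\le B$ be integers. The score energy of $(T,W)$ at $u$ is*

$$\mathrm{En}_u(x)=\frac1{k_u}\sum_{v\in T_u\setminus\{u\}}|P_v|\,\langle w_v,x\rangle^2 .$$

*The classifier is admissible if $T$ refines $H$, $\|W\|\le B$, and almost surely $\mathrm{En}_u(x)\le S^2$ for every ancestor $u$ of $y$ in $H$. We write $L_H^*(B,S)$ for the infimum of the hinge risk over admissible classifiers.*

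The energy is the sum of the squared scores examined on the way to a leaf of $T_u$, averaged over the leaves. If all scores lie in $[-\beta,\beta]$ and a prediction in $T$ evaluates at most $\Delta$ scores, the energy is at most $\beta^2\Delta$. Thus $S$ is polylogarithmic for taxonomies with bounded scores and polylogarithmic prediction time. In all cases the energy is at most $B^2$.

### 3.2 A bound without computational constraints

We first record a tool for margins defined as a minimum. Fix a sample of size $m$ and $\gamma\in\{1,\frac12,\frac13,\dots,\frac1m\}$. A *query* is a triple $(i,t,\lambda)$, where $i\le m$, the index $t$ takes at most $2K$ values, and $\lambda\in\{\gamma,2\gamma,\dots,1\}$. Consider functions $g_\theta$ such that each $\theta$ answers some queries with $+$ or $-$, subject to two rules.

1. If $g_\theta(x_i,y_i)\ge\lambda$, then $\theta$ answers $+$ to all queries $(i,\cdot,\lambda)$.
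2. If $g_\theta(x_i,y_i)\le\lambda-\gamma$, then $\theta$ answers $-$ to at least one of them.

A set of queries is *shattered* if every sign pattern on it is given by some $\theta$.

**Lemma 1** *Let $D\ge1$. Suppose that, for every sample and every $\gamma$, shattered sets have size at most $D/\gamma^2$. Then with probability at least $1-\delta$, for all $\theta$,*

$$\Pr(g_\theta\le0)\le\frac1m\sum_{i=1}^m(1-g_\theta(x_i,y_i))_++C\ell^2\sqrt{\frac Dm}+C\sqrt{\frac{\ln(2/\delta)}m}.$$

**Proof** Alon et al. (2021) prove the following. If a family of partial sign functions on $N\ge2$ points shatters no set of size greater than $D'\ge1$, then there are $\exp(CD'\ln^2N)$ total functions such that every member of the family extends to one of them. Here $N\le2Km^2$.

Given a total function, let $\hat g_i$ be the largest $\lambda$ for which all queries $(i,\cdot,\lambda)$ receive $+$, or $0$ if there is none. Let $\bar g_\theta$ be $g_\theta$ clipped to $[0,1]$. If the total function extends the answers of $\theta$, the two rules give $|\hat g_i-\bar g_\theta(x_i,y_i)|\le\gamma$ for all $i$.

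The clipped class therefore has a uniform $\gamma$-cover on the sample of log-size at most $C\ell^2D/\gamma^2$. Dudley's integral, truncated at $1/m$, bounds its Rademacher complexity by $C\ell^2\sqrt{D/m}$. The standard Rademacher bound (Bartlett and Mendelson, 2002) finishes the proof, because $\mathbb 1[g\le0]\le1-\bar g\le(1-g)_+$. □

The next statement is of a standard kind and serves as our baseline.

**Proposition 1**

*(a) Given $T$, a polynomial-time learner has expected error at most $\inf_{\|W\|\le B}L(T,W)+C\ell^2B/\sqrt m$.*

*(b) Given no taxonomy, a learner with unlimited time has expected error at most $\inf_{T,\|W\|\le B}L(T,W)+C\ell^2\sqrt{(B^2+K)/m}$.*

*(c) If $B^2\ge8K$, every learner has expected error at least $\frac12(1-m/\lfloor B^2/8\rfloor)$ on some distribution with $L^*_H(B,1)=0$, attained with $T=H$.*

**Proof** Fix $T$, and let $t$ index the pairs $(v,v')$ in the margin. Answer $+$ according to rule 1, and answer $-$ when $\langle w_v-w_{v'},x_i\rangle\le\lambda-\gamma$. This difference is a linear functional of $W$ of norm at most $\sqrt2$. If $n$ queries are shattered, averaging over sign patterns gives $n\gamma/2\le B\sqrt{2n}$. So Lemma 1 applies with $D=8B^2$.

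Minimizing the empirical hinge loss is a convex problem, which gives (a). Minimizing also over the at most $(2K)^{2K}$ taxonomies, with a union bound, gives (b).

For (c), choose two sibling leaves of $H$. Let $x$ be uniform on the points $(e_0+e_i)/2$ with $1\le i\le\lfloor B^2/8\rfloor$, and fix a random labelling of these points by the two leaves. Give weight $2e_0$ to the non-root ancestors of the two leaves. Give each of the two leaves twice the sum of the $e_i$ that it labels, and give all other nodes weight zero. The margin and the energies equal $1$, and $\|W\|^2\le4K+B^2/2\le B^2$. Any learner errs with probability at least $1/2$ on an unseen point. □

## 4. Learning on a Pruned Hierarchy

### 4.1 A convex relaxation of the refinements

In a refinement, the comparison of two siblings $a,b$ of $H$ uses the weights of two hidden nodes. We replace each hidden node by a vector that points to it.

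A parameter $\theta$ has one *block* for each internal node $u$ of $H$ and each scale $s\in\{2,4,\dots,2^{\lceil\log_2k_u\rceil}\}$. The block consists of vectors $z^{us}_{ab}$ in a Euclidean space, indexed by $a,b\in\mathfrak D(u)$, and a linear map $V^{us}$ from $\mathbb R^d$ to that space.

An array $Z(a,b,a',b')$ gives four matrices, with rows indexed by $(a,a')$, $(b,b')$, $(a,b')$ or $(b,a')$, and columns indexed by the remaining pair. Call $Z$ *$p$-factorable* if each of the four has the form $(\langle f_\rho,f'_\chi\rangle)_{\rho,\chi}$ with

$$\max_\rho\|f_\rho\|\le1,\qquad\sum_\chi\|f'_\chi\|^2\le p^2 .$$

Let $\Theta$ be the set of parameters such that:

- **(R1)** $\sum_{u,s}\|V^{us}\|_F^2\le B^2$, and $\|z^{us}_{ab}\|\le1$ for all $u,s,a,b$;
- **(R2)** in each block, the array $\langle z^{us}_{ab},z^{us}_{a'b'}\rangle$ is $p_{us}$-factorable, where $p_{us}=5J\sqrt{k_us}$.

For distinct $a,b\in\mathfrak D(u)$, define a comparison and a normalized energy by

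$$F_\theta(x;a,b)=\sum_s\langle z^{us}_{ab}-z^{us}_{ba},V^{us}x\rangle,\qquad Q_\theta(x;u)=\frac1{2k_uS^2}\sum_s s\,\|V^{us}x\|^2 .$$

The margin $g_\theta(x,y)$ is the minimum of the following *tests*, of which there are at most $2K$. For each ancestor $u$ of $y$ in $H$, with $a$ the child leading to $y$, the tests are $F_\theta(x;a,b)$ for $b\ne a$, and $2-Q_\theta(x;u)$.

**Algorithm 1**

1. Find $\hat\theta\in\Theta$ that minimizes $\frac1m\sum_i(1-g_\theta(x_i,y_i))_+$ to within $1/m$.
2. Return the classifier $\hat h$ that descends $H$ and, at each node, selects a child by a knockout tournament in which $a$ beats $b$ when $F_{\hat\theta}(x;a,b)>0$.

Since $F_\theta$ is antisymmetric, $g_{\hat\theta}(x,y)>0$ implies $\hat h(x)=y$. Prediction takes $k_u-1$ inner products at node $u$, no more than ordinary top-down prediction on $H$.

Step 1 is a semidefinite program of polynomial size. For each block, its variables are the joint Gram matrix of the $z_{ab}$ and the columns of $V$, and the Gram matrices of the four factorizations. The functions $F_\theta,Q_\theta$ and the constraints are linear in these matrices. The feasible set is bounded and contains a ball of inverse polynomial radius in its affine hull, so the ellipsoid method runs in polynomial time.

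**Lemma 2** *Let $T$ refine $H$ and let $\|W\|\le B$. There is $\theta\in\Theta$ such that $(1-g_\theta)_+=(1-g_{T,W})_+$ on every example that satisfies the energy condition of Definition 1.*

**Proof** Fix $u$. For distinct $a,b\in\mathfrak D(u)$, let $v(a,b)$ be the highest node of $T_u$ that has $a$ below it but not $b$. Then

$$v(a,b)=v\iff a\in A_v\ \text{ and }\ b\in P_v\setminus A_v. \tag{1}$$

Say that $v$ has scale $s$ if $s/2<|P_v|\le s$. Let the rows of $V^{us}$ be the vectors $w_v$ of scale $s$. Set $z^{us}_{ab}=e_{v(a,b)}$ if $a\ne b$ and $v(a,b)$ has scale $s$, and set $z^{us}_{ab}=0$ otherwise.

Condition (R1) holds, and $F_\theta(x;a,b)=\langle w_{v(a,b)}-w_{v(b,a)},x\rangle$. The minimum of the comparison tests is therefore $g_{T,W}$. Also $Q_\theta\le\mathrm{En}_u/S^2\le1$, so the energy tests do not affect the loss.

It remains to check (R2). The entry $Z(a,b,a',b')$ is $1$ if $v(a,b)$ and $v(a',b')$ are the same node of scale $s$, and is $0$ otherwise.

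Consider the nodes of $T_u$ with more than $s/2$ and at most $s$ leaves. Each has at most one child of the same kind. They therefore form downward paths whose top nodes have disjoint leaf sets. An entry of $Z$ vanishes unless its four indices lie below the same top node. Hence each of the four matrices is block diagonal, with at most $k_us$ nonzero columns.

Let $\gamma_2(M)$ be the least value of $\max\|f_\rho\|\cdot\max\|f'_\chi\|$ over factorizations of $M$. It now suffices to show $\gamma_2\le5J$ for each diagonal block, since different blocks can be factored in orthogonal subspaces. The norm $\gamma_2$ is invariant under transposition and submultiplicative under entrywise products. We use three elementary bounds.

- An equality pattern $\mathbb 1[\varphi(\rho)=\varphi'(\chi)]$, or an indicator depending only on the row or only on the column, has norm at most $1$.
- The complement of an equality pattern has norm at most $2$.
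- An order pattern $\mathbb 1[\varphi(\rho)<\varphi'(\chi)]$ on $J$-bit integers has norm at most $J$. Splitting according to the first differing bit writes it as a sum of $J$ equality patterns.

By (1), $Z(a,b,a',b')=\langle z_{ab'},z_{a'b}\rangle$. So the matrices with rows $(a,b')$ or $(b,a')$ have $\gamma_2\le1$.

For the other two, fix a path $o_1,o_2,\dots$, which has fewer than $K$ nodes. For a leaf $a$ below $o_1$, let $\mathrm{lv}(a)$ be the largest $j$ such that $a$ is below $o_j$. Let $\mathrm{ex}(a)$ be the child of $o_{\mathrm{lv}(a)}$ that leads to $a$. On this block,

$$\begin{aligned}Z={}&\mathbb 1[\mathrm{ex}(a)=\mathrm{ex}(a')]\;\mathbb 1[\mathrm{lv}(a)\le\min(\mathrm{lv}(b),\mathrm{lv}(b'))]\;\mathbb 1[\mathrm{ex}(a)\ne\mathrm{ex}(b)]\;\mathbb 1[\mathrm{ex}(a)\ne\mathrm{ex}(b')]\\&+\mathbb 1[\mathrm{lv}(b)=\mathrm{lv}(b')]\;\mathbb 1[\mathrm{lv}(b)<\min(\mathrm{lv}(a),\mathrm{lv}(a'))].\end{aligned}$$

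The first term covers a common node $v$ off the path, and the second covers a common node on it. With rows $(a,a')$ and columns $(b,b')$, their norms are at most $4J$ and $J$. □

### 4.2 Rademacher complexity of the relaxation

We use two published inequalities. The first is decoupling (Foucart and Rauhut, 2013, Chapter 8): for matrices $X_{ij}$ and an independent copy $\sigma'$ of $\sigma$,

$$\mathbb E\Big\|\sum_{i\ne j}\sigma_i\sigma_jX_{ij}\Big\|\le4\,\mathbb E\Big\|\sum_{i\ne j}\sigma_i\sigma'_jX_{ij}\Big\|.$$

The second is from Tropp (2012). If $d_1\times d_2$ matrices $X_i$ satisfy $\|\sum X_iX_i^\top\|\le\varsigma^2$ and $\|\sum X_i^\top X_i\|\le\varsigma^2$, then

$$\Pr\Big(\Big\|\sum_i\sigma_iX_i\Big\|\ge t\Big)\le(d_1+d_2)e^{-t^2/(2\varsigma^2)}. \tag{2}$$

The next lemma explains why (R2) asks for four factorizations. Each pair of examples is charged to the factorization in which it is most crowded, so no regularity of the data is needed.

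**Lemma 3** *Let $(a_i,b_i)$, $i\le n$, be pairs from a set of at most $K$ elements, and let $\kappa\in\mathbb R^{n\times n}$. Then*

$$\mathbb E\sup_{Z\ p\text{-factorable}}\Big|\sum_{i\ne j}\sigma_i\sigma_j\kappa_{ij}Z(a_i,b_i,a_j,b_j)\Big|\le C\ln(2nK)\,p\,\|\kappa\|_F .$$

**Proof** Write $c_i^0=a_i$ and $c_i^1=b_i$. A *cell of type* $(\mu,\nu)\in\{0,1\}^2$ is a set of the form $\{(i,j):c_i^\mu=c,\ c_j^\nu=c'\}$. Its *mass* is the sum of $\kappa_{ij}^2$ over it. The masses of the cells of any one type add up to $\|\kappa\|_F^2$.

A pair $(i,j)$ with $i\ne j$ and $\kappa_{ij}\ne0$ lies in one cell of each type. Let $r_{ij}$ be the largest of these four masses, and assign the pair to a type that attains it. It suffices to bound the contribution of one type $(\mu,\nu)$.

Put $\xi_{ij}=\kappa_{ij}/\sqrt{r_{ij}}$ for the pairs assigned to this type, and $\xi_{ij}=0$ for all others. By the choice of $r_{ij}$,

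$$\sum_{(i,j)\in\mathcal C}\xi_{ij}^2\le1\quad\text{for every cell }\mathcal C\text{ of every type.} \tag{3}$$

Define

$$E_i=e_{c_i^\mu}e_{c_i^{1-\mu}}^\top,\qquad E'_j=e_{c_j^\nu}e_{c_j^{1-\nu}}^\top,\qquad M=\sum_{i\ne j}\sigma_i\sigma_j\xi_{ij}\,E_i\otimes E'_j .$$

The rows $\rho$ of $M$ correspond to the cells of type $(\mu,\nu)$. Using the factorization of $Z$ with these rows, the contribution of this type has absolute value

$$\Big|\sum_{\rho,\chi}M_{\rho\chi}\big\langle\sqrt{\mathrm{mass}(\rho)}\,f_\rho,\ f'_\chi\big\rangle\Big|\le\|M\|\,\|\kappa\|_F\,p .$$

It remains to show that $\mathbb E\|M\|\le C\ln(2nK)$. By decoupling, we may replace $M$ by $\sum_i\sigma_iE_i\otimes N_i$, where $N_i=\sum_j\sigma'_j\xi_{ij}E'_j$. Conditionally on $\sigma'$, the two variance matrices in (2) are block diagonal. Their blocks are

$$\sum_{i:\,c_i^\mu=c}N_iN_i^\top\qquad\text{and}\qquad\sum_{i:\,c_i^{1-\mu}=c}N_i^\top N_i .$$

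Each of these at most $2K$ blocks equals $RR^\top$, where $R=\sum_j\sigma'_jY_j$ and $Y_j$ is $\xi_{Ij}^\top\otimes E'_j$ or $\xi_{Ij}^\top\otimes E_j'^\top$, respectively. Here $I$ is the index set of the block and $\xi_{Ij}=(\xi_{ij})_{i\in I}$.

The matrices $\sum_jY_jY_j^\top$ and $\sum_jY_j^\top Y_j$ are again block diagonal and positive semidefinite. The trace of each of their blocks is a sum of $\xi_{ij}^2$ over one cell. By (3), both have norm at most $1$.

Now (2) and a union bound give $\mathbb E\max_R\|R\|\le C\sqrt{\ln(2nK)}$. Applying (2) conditionally on $\sigma'$, with $\varsigma=\max_R\|R\|$, completes the proof. □

From now on let $\Gamma=B^2+SB\sqrt{\Psi(H)}$.

**Lemma 4** *For $i\le n$, let $\|x_i\|\le1$ and let $a_i,b_i$ be distinct children of a node $u_i$ of $H$. Let $\Theta'$ consist of those $\theta\in\Theta$ with $Q_\theta(x_i;u_i)\le2$ for all $i$. Then*

$$\mathbb E\sup_{\theta\in\Theta'}\sum_i\sigma_iF_\theta(x_i;a_i,b_i)\le C\sqrt{n\,\Gamma\ln^3(2nK)} .$$

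**Proof** By symmetry it suffices to treat the terms $z_{a_ib_i}$. Let $I_u=\{i:u_i=u\}$, $n_u=|I_u|$ and $\tau_{us}^2=4k_uS^2/s$. Define

$$\Lambda_{us}=\frac{I}{B^2}+\frac1{n\tau_{us}^2}\sum_{i\in I_u}x_ix_i^\top,\qquad\kappa^{us}_{ij}=x_i^\top\Lambda_{us}^{-1}x_j\quad(i,j\in I_u).$$

For $\theta\in\Theta'$,

$$\sum_{u,s}\|V^{us}\Lambda_{us}^{1/2}\|_F^2\le1+\frac1{2n}\sum_iQ_\theta(x_i;u_i)\le2 .$$

The sum to be bounded is $\sum_{u,s}\big\langle V^{us}\Lambda_{us}^{1/2},\ \sum_{i\in I_u}\sigma_iz^{us}_{a_ib_i}x_i^\top\Lambda_{us}^{-1/2}\big\rangle$. By Cauchy–Schwarz, its square is at most

$$2\sum_{u,s}\ \sum_{i,j\in I_u}\sigma_i\sigma_j\,\kappa_{ij}^{us}\,\langle z^{us}_{a_ib_i},z^{us}_{a_jb_j}\rangle . \tag{4}$$

The positive semidefinite matrix $\kappa^{us}$ has diagonal entries at most $B^2$ and operator norm at most $n\tau_{us}^2$. Hence $\|\kappa^{us}\|_F\le\tau_{us}B\sqrt{nn_u}$. Moreover $p_{us}\tau_{us}=10Jk_uS$, and there are at most $J$ scales. Bounding the diagonal terms directly and the others by Lemma 3, the expected supremum of (4) is at most

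$$2JnB^2+CJ^2\ln(2nK)\,SB\sqrt n\,\sum_uk_u\sqrt{n_u}.$$

Finally, $\sum_uk_u\sqrt{n_u}\le(n\sum_uk_u^2)^{1/2}\le\sqrt{2n\Psi(H)}$. Jensen's inequality gives the claim. □

### 4.3 The generalization bound

**Theorem 1** *Algorithm 1 runs in polynomial time. For every $H$ and $\mathcal D$, the following holds with probability at least $1-\delta$. For all refinements $T$ of $H$ and all $W$ with $\|W\|\le B$ that satisfy the energy condition on the sample,*

$$\mathcal E(\hat h)\le\frac1m\sum_{i=1}^m(1-g_{T,W}(x_i,y_i))_++C\ell^4\sqrt{\frac{B^2+SB\sqrt{\Psi(H)}}m}+C\sqrt{\frac{\ln(2/\delta)}m}.$$

*Consequently $\mathbb E\,\mathcal E(\hat h)\le L^*_H(B,S)+C\ell^4\sqrt{\Gamma/m}$.*

**Proof** We apply Lemma 1, with $t$ indexing the tests. A parameter $\theta$ answers $+$ to $(i,t,\lambda)$ if $g_\theta(x_i,y_i)\ge\lambda$. It answers $-$ if test $t$ is at most $\lambda-\gamma$ and, when $t$ is a comparison at $u$, also $Q_\theta(x_i;u)\le2$. Rule 2 holds because, if $Q_\theta(x_i;u)>2$, the energy test at $u$ is negative and receives $-$.

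Suppose that $n$ comparison queries are shattered. Either answer to such a query forces $Q_\theta(x_i;u)\le2$. So for every $\sigma$ there is a $\theta$ in the set $\Theta'$ of Lemma 4 whose comparisons $F_j$ satisfy

$$\sigma_j(F_j-\lambda_j+\gamma/2)\ge\gamma/2\qquad\text{for all }j\le n.$$

Summing over $j$, averaging over $\sigma$ and using $n\le2Km^2$ gives $n\le C\ell^3\Gamma/\gamma^2$.

Suppose next that $n$ energy queries are shattered, and put $c_j=2-\lambda_j\in[1,2]$. For every $\sigma$ there is a $\theta$ whose energies satisfy $Q_j\ge c_j+\gamma$ when $\sigma_j=1$ and $Q_j\le c_j$ when $\sigma_j=-1$. With $\alpha=\gamma/8$, this gives

$$\mathbb E\sup_\theta\sum_j(\sigma_j-\alpha)Q_j\ge n\Big(\frac{(1-\alpha)\gamma}2-2\alpha\Big)\ge\frac{3n\gamma}{16}. \tag{5}$$

Write $Q_j=\mathrm{tr}(GX_j)$, where

$$G=\bigoplus_u\ \sum_s\frac s{2k_uS^2}(V^{us})^\top V^{us}$$

and $X_j$ is the matrix $xx^\top$ of query $j$, placed in the block of its node. We have $G\succeq0$, $\mathrm{tr}\,G\le B^2$ and $0\preceq X_j\preceq I$. All the $X_j$ act on a common subspace of dimension at most $n$.

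Set $Y_j=2\alpha(\sigma_j-\alpha)X_j$. Then $\mathbb Ee^{Y_j}=\cosh(2\alpha X_j)e^{-2\alpha^2X_j}\preceq I$. On the common subspace, the subadditivity of matrix cumulants (Tropp, 2012) gives

$$\mathbb E\,\mathrm{tr}\exp\sum_jY_j\le\mathrm{tr}\exp\sum_j\log\mathbb Ee^{Y_j}\le n .$$

The positive part of the largest eigenvalue of $\sum_jY_j$ therefore has expectation at most $\ln(n+1)$. So the left side of (5) is at most $B^2\ln(n+1)/(2\alpha)$, and $n\le C\ell B^2/\gamma^2$.

Every shattered set splits into these two kinds of queries, so Lemma 1 applies with $D=C\ell^3\Gamma$. By Lemma 2, the empirical loss of $\hat\theta$ exceeds that of $(T,W)$ by at most $1/m$. This proves the first claim. The second follows by taking $\delta=1/(2m)$. □

## 5. A Lower Bound for Every Taxonomy

### 5.1 The hardness assumption

Fix a prime $q$, an integer $r\ge3$ and $\eta\in(0,1)$. A random *equation* in $n$ variables has $r$ distinct uniform positions $p_1,\dots,p_r$, independent uniform coefficients $c_1,\dots,c_r\in\mathbb F_q\setminus\{0\}$, and a right-hand side $\omega$.

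In the *null* model, $\omega$ is uniform and independent of the rest. In the *planted* model, all equations share a uniform secret $\mathbf s\in\mathbb F_q^n$, and $\omega=\sum_lc_l\mathbf s_{p_l}$. Each planted right-hand side is then independently replaced by a uniform value with probability $\eta$.

**Assumption (sparse LPN)** *For all constants $q,r,\eta$, every family of polynomial-size circuits has advantage $o(1)$ in distinguishing $\lfloor n^{r/2-1}\rfloor$ planted equations from as many null equations.*

Assumptions of this kind go back to Feige (2002) and Alekhnovich (2003), and are used over general fields by Dao et al. (2023). Hardness is usually conjectured up to $n^{r/2-\Omega(1)}$ equations, which is more than we need. Sum-of-squares lower bounds for the associated refutation problem support that threshold (Kothari et al., 2017).

### 5.2 The lower bound

A learner is *efficient* if, given $H$, $B$, $S$ and the sample, it runs in polynomial time and returns a circuit that computes its classifier.

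**Theorem 2** *Assume sparse LPN. For every $\epsilon\in(0,1/2)$ there is a constant $S_0(\epsilon)$ with the following property. Fix $\zeta>0$ and an efficient learner, and let $K$ be sufficiently large. Then for every taxonomy $H$ on $K$ classes, all $B,S$ with $B^2\ge K^{1+\zeta}$ and $S_0(\epsilon)\le S\le B$, and every*

$$m\le K^{-\zeta}\big(B^2+B\sqrt{\Psi(H)}\big),$$

*there is a distribution, in some dimension $d$, with $L^*_H(B,S)\le\epsilon$ on which the learner has expected error at least $1/2-\epsilon$.*

In the construction, an example names two candidate classes and a topic. The candidates have hidden types in $\mathbb F_q$, and the topic determines a cyclic order of the types. The correct class is the one whose type is one step ahead. Scores cannot increase all the way around a cycle, but they can along the path left by deleting type $0$. The hidden taxonomy deletes that type by splitting it off one level higher.

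**Proof** If $\Psi(H)\le B^2$, then $m\le2K^{-\zeta}B^2$ and Proposition 1(c) applies. We may thus assume that

$$K^{1+\zeta}\le B^2<\Psi(H)\le K^2,\qquad m\le2K^{-\zeta}B\sqrt{\Psi(H)} .$$

Choose a prime $q\ge16/\epsilon^2$, and set $\eta=q^{-2}$ and $S_0=4q^2$. Implied constants below may depend on $\epsilon$ and $\zeta$.

*Step 1: parameters.* Group the internal nodes of $H$ into dyadic ranges of degree. This gives an integer $k$ and a set $U$ of nodes, each with at least $k$ children, such that $|U|k^2\ge\Psi(H)/(4J)$. Since $|U|k\le2K$, we have $k\ge K^\zeta/(8J)$.

Let $r_1=\lceil3/\zeta\rceil+1$. Let $n$ be the largest integer for which $N=n(q-1)$ satisfies $N^{r_1}\le k/2$. For large $K$ we have $N^{r_1}\ge k/4$ and $K^{\Omega(1)}\le N\le K^{\zeta/3}$.

Let $r_2$ be the largest integer with $8q^4|U|N^{r_2}\le B^2$. It is nonnegative and bounded by a constant. Put $r=2r_1+r_2$ and $M=\lfloor n^{r/2-1}\rfloor$. By the maximality of $r_2$,

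$$|U|M=\Omega\big(Bk\sqrt{|U|}\,N^{-3/2}\big)=\Omega\big(K^{-\zeta/2}B\sqrt{\Psi(H)/J}\big).$$

Therefore

$$m/(|U|M)\to0 . \tag{6}$$

*Step 2: examples.* Call an element of $[n]\times(\mathbb F_q\setminus\{0\})$ a *term*. At each $u\in U$, identify $N^{r_1}$ of the children with the $r_1$-tuples of terms. For each such child $a$, fix a class $y_a$ below it. A *topic* is an $r_2$-tuple of terms together with an element of $\mathbb F_q$. An equation determines two distinct children and a topic:

$$a=(p_l,c_l)_{l\le r_1},\qquad b=(p_l,-c_l)_{r_1<l\le2r_1},\qquad i=\big((p_l,c_l)_{l>2r_1},\ \omega\big).$$

Number the classes from left to right in $H$, starting from $0$. Let $\phi(y)$ be the indicator vector of the $J+1$ dyadic subintervals of $[0,2^J)$ that contain $y$. Introduce one further coordinate for each pair $(u,i)$. The equation, placed at $u$, gives the example

$$x=\frac{\phi(y_a)+\phi(y_b)}{8J}+\frac{e_{(u,i)}}2,\qquad y=y_a .$$

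We have $\|x\|\le1$, and the dimension is polynomial in $K$.

Draw an independent secret for each $u\in U$. The distribution $\mathcal D$ picks a uniform $u\in U$, draws a planted equation for its secret, and outputs the resulting example.

*Step 3: the hidden taxonomy.* Fix $u\in U$, with secret $\mathbf s$. The *type* $t(a)$ of a tuple $a$ is the sum of $c\,\mathbf s_p$ over its terms $(p,c)$. Give the remaining children, of which there are at least $k/2$, arbitrary types so that every type occurs at least twice. The *step* of a topic $i$ is $\mathrm{st}(i)=\omega-\sum_{l>2r_1}c_l\mathbf s_{p_l}$. An uncorrupted equation says that

$$t(a)-t(b)=\mathrm{st}(i). \tag{7}$$

The root of $T_u$ has two children, one for type $0$ and one for all nonzero types. The latter has $q-1$ children, one per nonzero type, which we call *ranked* nodes. The node of each type is the root of a binary tree that splits the children of that type as evenly as possible. The stars of nodes outside $U$ are left unchanged. This defines a refinement $T$ of $H$.

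For $c\ne0$, let $\mathrm{rk}_i(c)\in\{1,\dots,q-1\}$ represent $c/\mathrm{st}(i)$. Set $\mathrm{rk}_i(c)=0$ when $\mathrm{st}(i)=0$.

The classes below a node of $H$ form an interval, which is a disjoint union of at most $2J$ dyadic intervals. Each non-root node $v$ of $T$ therefore has a vector $\psi(v)$ with

$$\langle\psi(v),\phi(y)\rangle=\mathbb 1[y\text{ is below }v],\qquad\|\psi(v)\|^2\le2J|A_v| .$$

For an unranked node set $w_v=8J\psi(v)$. For the ranked node of type $c$ in $T_u$, set

$$w_v=8Jq\,\psi(v)+2\sum_i\mathrm{rk}_i(c)\,e_{(u,i)} .$$

The score of an unranked node is the number of candidates $y_a,y_b$ below it. The score of a ranked node is $q$ times this number, plus $\mathrm{rk}_i(c)$ if the example was placed at $u$.

*Step 4: admissibility and risk.* Each $T_u$ has depth at most $J+2$, so $\sum_v|A_v|\le6JK$. For large $K$ it follows that

$$\|W\|^2\le768\,q^2J^4K+4q^4|U|N^{r_2}\le B^2 .$$

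Each $T_u$ has fewer than $q$ ranked nodes, with scores at most $3q$. Its other nonzero scores are at most $2$ and lie on two paths. Along each path, the sizes $|P_v|$ of the unranked nodes add up to at most $4k_u$. The energy is thus at most $9q^3+32\le S_0^2$, and $(T,W)$ is admissible.

Every comparison in the margin has value at least $1$, except possibly the one that separates $y_a$ from $y_b$. For that comparison there are three cases.

- If $t(a)=0$, $t(b)=0$ or $t(a)=t(b)$, the two nodes are unranked and the hinge loss is $1$. Over a random secret, $t(a)$ and $t(b)$ are independent and uniform. This case therefore has probability at most $3/q$.
- Otherwise the two nodes are ranked, and the comparison equals $\mathrm{rk}_i(t(a))-\mathrm{rk}_i(t(b))$, an integer in $[-(q-2),q-2]$. If (7) holds, this integer is congruent to $1$ modulo $q$. It then equals $1$, and the loss is $0$.
- In the remaining case the equation is corrupted. This has probability at most $\eta$, and the loss is at most $q$.

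Averaged over the secrets, $L(T,W)\le3/q+\eta q\le\epsilon^2/4$. By Markov's inequality, $L^*_H(B,S)\le\epsilon$ except with probability $\epsilon/4$.

*Step 5: the distinguisher.* Suppose that the theorem fails for infinitely many $K$. Pass to a subsequence on which $r$ is constant and $n$ increases. By Step 4, the error of the learner on $\mathcal D$, averaged over the secrets, is at most $1/2-3\epsilon/4$.

Given $M$ challenge equations, pick a uniform $u^*\in U$ and draw secrets for the other nodes of $U$. Generate $m$ training examples as in Step 2, using a fresh challenge equation whenever $u^*$ is selected. Reject if this requires $M$ or more equations. By (6) and Markov's inequality, that happens with probability $o(1)$. Otherwise run the learner, place the last challenge equation at $u^*$, and accept if the resulting example is classified correctly.

In the planted case, all secrets have the same law and the position $u^*$ is uniform. Apart from the rejection event, the experiment is exactly training and testing on $\mathcal D$. It accepts with probability at least $1/2+3\epsilon/4-o(1)$.

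In the null case, the test equation is independent of the training set. Exchanging $a$ and $b$ preserves its law and leaves $x$ unchanged, but changes the label. So the test accepts with probability at most $1/2$.

Finally, $K$, $d$ and $m$ are polynomial in $n$. With $H,B,S,m$ hard-wired and the best choice of coins, the test is a polynomial-size circuit with constant advantage. This contradicts the assumption. □

## 6. Consequences for Hierarchy Pruning

Say that a learner *succeeds* if its expected error is at most $1/4$ whenever $L^*_H(B,S)\le1/8$. Proposition 1 and the two theorems give the following.

**Corollary 1** *Assume sparse LPN. Fix a constant $S\ge S_0(1/8)$, and let $B=\lceil K^b\rceil$ with $b>1/2$. Consider any sequence of taxonomies with $\Psi(H)=K^{\psi+o(1)}$. The infimum of the exponents $e$ for which some efficient learner succeeds from $K^e$ examples, for all large $K$, is*

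$$\max\{2b,\ b+\psi/2\}.$$

*Without the requirement of efficiency, it is $2b$.*

**Flat versus hierarchical classification.** For the flat taxonomy, $\psi=2$. Under the conditions of the corollary, knowing the right tree saves an efficient learner a factor of about $1+K/B$. This factor approaches $\sqrt K$ as $b$ decreases to $1/2$, and disappears once $B^2\ge K^2$. Since $B^2$ is the sample size needed with the tree, the taxonomy gives a polynomial saving exactly when that sample has polynomially fewer than $K$ examples per class.

**Effect of pruning.** Pruning a node $v$ with parent $u$ raises $\Psi$ by $2(k_u-1)(k_v-1)$ and enlarges the set of refinements. By Theorem 1, any sequence of prunings that keeps $\Psi(H)\le B^2/S^2$ preserves the sample size $\tilde O(B^2)$. Under the conditions of the corollary, pruning beyond $\Psi(H)=B^2$ costs every efficient learner a factor of about $\sqrt{\Psi(H)}/B$ in the worst case.

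These results do not predict the outcome on a particular dataset, but the figures in Table 2 of Babbar et al. (2016) point in the same direction. On their five DMOZ collections, where the hierarchy wins, $K^2/m$ lies between about 125 and 760. On their patent collection, where the flat SVM wins, it is about 4.

## 7. Conclusion

The quantity $\sum_uk_u(k_u-1)$ entered the study of taxonomies as a term in a statistical upper bound, where it turns out to be unnecessary. We have shown that it measures a computational cost instead. Under sparse LPN, for a sufficiently large constant bound on the score energy and $B^2\ge K^{1+\Omega(1)}$, it determines the exponent of the sample size that efficient learners need on every given taxonomy.

Three questions remain open. The bounds differ by the factor $S$, which matters when scores are large or the hidden nodes are very wide. The lower bound uses hidden nodes of large constant degree and a small positive hinge risk, so it does not settle the case of binary refinements or of exactly separable data. Finally, Algorithm 1 is polynomial but large, and we do not know whether a lighter method achieves the same guarantee.
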